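\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\Low}{Low}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sk}{\mathsf{k}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Training ReLU NTK and Mat\'ern Kernel Machines\\ with Any Convex Loss in Almost Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of training a kernel machine on $n$ inputs to accuracy $\varepsilon$ under an arbitrary convex loss, such as the hinge or logistic loss. For ReLU neural tangent kernels with a bias or with at least two hidden layers, and for the Laplace kernel, we show that $O(n^2\log^4 n\log(1/\varepsilon))$ operations suffice once the Gram matrix is given. The bound does not involve the dimension, the separation of the data, or the smallest eigenvalue. For the bias-free two-layer kernel, for kernels of ReLU powers, and for Mat\'ern kernels of every fixed smoothness, we obtain $n^{2+o(1)}\log(1/\varepsilon)$ in dimension $n^{o(1)}$ at inverse polynomial separation. In fixed dimension, $n^{o(1)}$ matrix--vector products and almost linear extra work suffice. In logarithmic dimension, the Strong Exponential Time Hypothesis rules out every exponent below $2$.
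\end{abstract}

\section{Introduction}

In the regime of Jacot, Gabriel, and Hongler~\cite{jgh18}, an infinitely wide network is a kernel machine whose kernel is the neural tangent kernel (NTK). For a two-layer ReLU network with trainable hidden weights and unit inputs $x_1,\ldots,x_n\in\R^d$, the NTK Gram matrix is
$
H_{ij}:=x_i^\top x_j(\pi-\arccos(x_i^\top x_j))/(2\pi).
$
More generally, let $K$ be the Gram matrix of feature vectors $\phi_1,\ldots,\phi_n$ in a Hilbert space, and write $h_i:=\langle h,\phi_i\rangle$ for the predictions of $h$. Training is the problem
\begin{equation}\label{eq:primal}
\min_h\ \cP(h),
\qquad
\cP(h):=\frac12\|h\|^2+\sum_{i=1}^n\ell_i(h_i).
\end{equation}
The losses $\ell_i:\R\to[0,\infty]$ are closed and convex, and they absorb the labels and the regularization parameter. This covers soft-margin and hard-margin support vector machines, logistic and quantile regression, ridge regression, and interpolation.

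Song~\cite{son26} proved that $\lambda_{\min}(H)\ge\Delta_\pm/(70\sqrt{\log n})$, where $\Delta_\pm:=\min_{i\ne j}\min\{\|x_i-x_j\|_2,\|x_i+x_j\|_2\}$, and that this is sharp in the worst case. The eigenvalue matters because it controls the cost of training. For example, accelerated coordinate descent on the dual~\cite{llx15} turns Song's bound into a running time of $\widetilde O(n^2/\sqrt{\Delta_\pm})$. Since the bound is sharp, no eigenvalue estimate can remove the polynomial dependence on $\Delta_\pm$. This leaves the underlying question open:
\begin{center}
{\it How hard is it to train a kernel machine on poorly separated data?}
\end{center}

Decomposition methods such as Platt's sequential minimal optimization~\cite{pla98} have general guarantees that are polynomial in $1/\varepsilon$; see List and Simon~\cite{ls07}. Interior point methods reach high accuracy, but for a dense matrix of full rank they need at least the matrix multiplication time $n^\omega$~\cite{lsz19,gsz25}. The best bound we know of is $\omega\le9/4$, from a recent preprint~\cite{ope26}. Gu, Song, and Zhang~\cite{gsz25} are faster when the matrix has small treewidth or is close to low rank. For the squared loss, Derezi\'nski and Sidford~\cite{ds25} obtain $\widetilde O(n^2+k^\omega)$ when the matrix is well conditioned on average after removing $k$ eigenvalues. Sch\"afer, Sullivan, and Owhadi~\cite{sso21} obtain nearly linear time for elliptic Green's functions at homogeneously distributed points in fixed dimension. Quadratic conditional lower bounds for kernel problems were proved by Backurs, Indyk, and Schmidt~\cite{bis17} and by Alman, Chu, Schild, and Song~\cite{acss20}.

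We show that the exponent $2$ is attained for every convex loss and every fixed order of smoothness. To our knowledge, no high-accuracy algorithm faster than matrix multiplication was known for the hinge or logistic loss with these kernels on general data. For smoothness $\nu>1$ in high dimension, we know of none even for the squared loss.

The algorithm maintains a dual vector, which determines an interval of acceptable predictions at each input. If a smooth correction of the current predictor passes through all the intervals, then the duality gap is small. This rests on an extension principle that replaces the eigenvalue bound: on any $n$ points, a function of unit smoothness agrees with a kernel function of squared norm about $n$. Otherwise, we find a few inputs that obstruct every such correction, and updating only those inputs closes about a $1/n$ fraction of the gap.

The outer loop is the $\varepsilon$-descent method of Bertsekas and Mitter~\cite{bm73}, in the separable form of Rockafellar~\cite{roc84}. The plan of taking almost linearly many sparse steps follows recent flow algorithms~\cite{ckl22}. Small obstructions to smooth interpolation are the subject of the finiteness principles of Fefferman~\cite{fef05} and Fefferman and Klartag~\cite{fk09}. Their obstructions have size exponential in the dimension, so we prove an approximate substitute. It uses Whitney's gluing construction, the shifted grids of Chan~\cite{cha98}, and nested cutting planes~\cite{bir85}.

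We count arithmetic operations on real numbers and do not track rounding errors. A scalar problem involving one loss, such as finding a level set or a proximal point, counts as one operation. We assume that a number $B\ge\min\cP$ is known and that $0<\varepsilon\le B/2$. An \emph{$\varepsilon$-solution} is a vector $\alpha\in\R^n$ whose duality gap, defined in Section~\ref{sec:proofs}, is at most $\varepsilon$. It determines $\min\cP$ to within $\varepsilon$, and $\sum_i\alpha_i\phi_i$ lies within distance $\sqrt{2\varepsilon}$ of the minimizer. We say that unit inputs \emph{have a bias} if they share a coordinate equal to a fixed positive constant.

\begin{theorem}[informal, combination of Lemmas~\ref{lem:kernels}, \ref{lem:rough}, \ref{lem:smooth}, \ref{lem:fixed}, and~\ref{lem:lower}]
\label{thm:main}
Let $n\ge2$ and let the losses be arbitrary closed convex functions with values in $[0,\infty]$.
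\begin{enumerate}
\item[(a)] Let $K$ be the matrix $H$ for inputs with a bias, the ReLU NTK Gram matrix for a fixed number $L\ge2$ of hidden layers, or a Laplace kernel matrix. Given $K$, an $\varepsilon$-solution can be found in expected time
$
O(n^2\log^4n\log(B/\varepsilon)),
$
in every dimension and with no separation assumption.
\item[(b)] Let $K$ be the matrix $H$ for any unit inputs, a Mat\'ern kernel matrix of any fixed smoothness, or the hidden-layer or output-layer kernel matrix of a two-layer $\mathrm{ReLU}^p$ network for inputs with a bias. If $d=n^{o(1)}$ and the separation ($\Delta_\pm$ in the case of $H$) is at least $n^{-O(1)}$, then an $\varepsilon$-solution can be found in time
$
n^{2+o(1)}\log(B/\varepsilon).
$
\item[(c)] If, in addition to the assumptions of (b), $d$ is fixed and $\varepsilon\ge n^{-O(1)}B$, then $n^{o(1)}$ multiplications by $K$ and $n^{1+o(1)}$ further operations suffice.
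\item[(d)] Under the Strong Exponential Time Hypothesis (SETH), approximating $\min\cP$ to inverse polynomial accuracy needs time $n^{2-o(1)}$ on a word RAM, already for $K=H$, the hinge loss, and logarithmic dimension.
\end{enumerate}
\end{theorem}

\section{Proofs of the Running Time Bounds}
\label{sec:proofs}

Fix $\nu>0$. Implicit constants may depend on $\nu$. For $x_1,\ldots,x_n\in\R^d$, let $d_{ij}:=\|x_i-x_j\|_2$, and define the Gaussian and Mat\'ern matrices
\[
(E_\tau)_{ij}:=e^{-d_{ij}^2/(4\tau)},
\qquad
M_\nu:=\frac1{\Gamma(\nu)}\int_0^\infty E_\tau\,\tau^{\nu-1}e^{-\tau}\,d\tau .
\]
The case $\nu=1/2$ is the Laplace kernel $e^{-d_{ij}}$. Other bandwidths are obtained by rescaling the points. We call $K$ \emph{$(\nu,\kappa)$-regular} if, for some points $x_i\in\R^d$ and some $U\in\R^{n\times d}$ with rows of norm at most $1$,
\[
\kappa^{-1}(M_\nu+UU^\top)\preceq K\preceq\kappa(M_\nu+UU^\top).
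\]
Write $\|v\|_K^2:=v^\top Kv$. We often use the following consequence of the Riesz theorem: there is $h$ with $\|h\|\le C$ and $h_i=f_i$ for all $i$ if and only if $|v^\top f|\le C\|v\|_K$ for all $v$.

The first lemma is a matrix form of the known comparison between network kernels and the Laplace kernel~\cite{gyk20,cx21}.

\begin{lemma}[Network kernels are regular]
\label{lem:kernels}
Let the inputs be unit vectors, and fix integers $p\ge1$ and $L\ge2$.
\begin{enumerate}
\item[(i)] For inputs with a bias, the hidden-layer and output-layer kernel matrices of a two-layer $\mathrm{ReLU}^p$ network are $(p-\frac12,O(1))$-regular and $(p+\frac12,O(1))$-regular, respectively, with $U=0$.
\item[(ii)] The ReLU NTK Gram matrix for $L$ hidden layers is $(\frac12,O(1))$-regular with $U=0$.
\item[(iii)] The matrix $H$ is always $(\frac12,O(d))$-regular with respect to the points $x_i\otimes x_i\in\R^{d^2}$, whose pairwise distances are at least $\Delta_\pm$.
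\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_{ij}:=x_i^\top x_j$. All entrywise powers $G^{\circ k}$ are positive semidefinite. Substituting $d_{ij}^2=2-2G_{ij}$ and $s=1/(2\tau)$ gives
\[
M_\nu=\sum_{k\ge0}m_kG^{\circ k},
\qquad
m_k=\frac{2^{-\nu}}{\Gamma(\nu)k!}\int_0^\infty s^{k-\nu-1}e^{-s-1/(2s)}\,ds\asymp(k+1)^{-\nu-1}.
\]
Hence $\sum_kc_kG^{\circ k}$ is $(\nu,O(1))$-regular whenever $c_k\asymp(k+1)^{-\nu-1}$. If the inputs share a coordinate $\beta$, then $G\succeq\beta^2\mathbf1\mathbf1^\top$, so $G^{\circ(k+1)}\succeq\beta^2G^{\circ k}$ by the Schur product theorem. In that case it suffices that $c_k\ge0$ and $c_k+c_{k+1}\asymp(k+1)^{-\nu-1}$.

Let $\sk_p$ be the arc-cosine kernel of order $p$, normalized by $\sk_p(1)=1$. Then $\sk_0(\rho)=\frac12+\frac1\pi\arcsin\rho$, $\sk_p(0)>0$, and $\sk_p'$ is a positive multiple of $\sk_{p-1}$. The coefficients of $\sk_p$ are therefore nonnegative, with $c_k+c_{k+1}\asymp(k+1)^{-p-3/2}$. The two kernels in (i) are multiples of $\rho\,\sk_{p-1}(\rho)$ and $\sk_p(\rho)$, which proves (i).

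The deep NTK is $\Theta_L$, where $\Theta_0=\Sigma_0=\rho$, $\Sigma_{j+1}=\sk_1(\Sigma_j)$, and $\Theta_{j+1}=\Theta_j\,\sk_0(\Sigma_j)+\Sigma_{j+1}$. Chen and Xu~\cite{cx21} proved that its $k$th Maclaurin coefficient is $O(k^{-3/2})$. All these series have nonnegative coefficients. The even coefficients of $\Theta_1$ are $\Omega((k+1)^{-3/2})$, and each $\sk_0(\Sigma_j)$ has positive coefficients in degrees $0$ and $1$. So for $L\ge2$ all coefficients of $\Theta_L$ are $\Omega((k+1)^{-3/2})$, which proves (ii).

Finally, $H=G/4+\sum_{k\ge1}q_k(G^{\circ2})^{\circ k}$ with $q_k\asymp k^{-3/2}$, and $G^{\circ2}$ is the Gram matrix of the unit vectors $x_i\otimes x_i$. The missing term $k=0$ satisfies $\mathbf1\mathbf1^\top\preceq d\,G^{\circ2}$, because $\sum_iv_i$ is the trace of $\sum_iv_ix_ix_i^\top$. Take $UU^\top=G$, and note that $\|x_i\otimes x_i-x_j\otimes x_j\|_2^2=2(1-G_{ij}^2)\ge\Delta_\pm^2$.
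\end{proof}

An \emph{interval test} with quality $A\ge1$ and sparsity $S$ receives nonempty closed intervals $I_i=[s_i^-,s_i^+]$, which may be unbounded. It does one of two things.
\begin{itemize}
\item It accepts. Then there must exist $h$ with $\|h\|^2\le nA$ and $h_i\in I_i$ for all $i$.
\item It returns $u\in\R^n$ with at most $S$ nonzero entries and $\inf\{u^\top s:s\in I_1\times\cdots\times I_n\}>\|u\|_K$.
\end{itemize}

\begin{lemma}[From interval tests to training]
\label{lem:descent}
If $K$ has an interval test with quality $A$, sparsity $S$, and running time $T$, then an $\varepsilon$-solution can be found in time $O(nA(T+nS)\log(B/\varepsilon))$.
\end{lemma}

\begin{proof}
For a function $g$ on $\R$, put $g^\sharp(t):=\sup_s(-ts-g(s))$. Define
\[
\cD(\alpha):=\frac12\|\alpha\|_K^2+\sum_i\ell_i^\sharp(\alpha_i),
\qquad
\gap(\alpha):=\cD(\alpha)+\min\cP .
\]
When $\cD(\alpha)$ is finite, set
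\[
g_i(s):=\ell_i((K\alpha)_i+s)+\ell_i^\sharp(\alpha_i)+\alpha_i((K\alpha)_i+s).
\]
Each $g_i$ is closed and convex with infimum $0$. Expanding the squares gives
\begin{align}
\gap(\alpha)&=\min_h\Big(\frac12\|h\|^2+\sum_ig_i(h_i)\Big),\label{eq:gap}\\
\cD(\alpha+u)-\cD(\alpha)&=\frac12\|u\|_K^2+\sum_ig_i^\sharp(u_i).\label{eq:step}
\end{align}
The minimizer in~\eqref{eq:gap} is the minimizer of $\cP$ minus $\sum_i\alpha_i\phi_i$. This justifies the properties of $\varepsilon$-solutions stated in the introduction. Also $\gap(0)\le B$, since the losses are nonnegative.

Fix $\gamma>0$, let $[s_i^-,s_i^+]:=\{s:g_i(s)\le\gamma\}$, and run the test on these intervals divided by $\sqrt\gamma$. If it accepts, then~\eqref{eq:gap} gives $\gap(\alpha)\le2nA\gamma$.

Suppose that it returns $u$. Let $s_i:=s_i^-$ if $u_i>0$ and $s_i:=s_i^+$ if $u_i<0$. These numbers are finite, and $u^\top s>\sqrt\gamma\|u\|_K$. If $u_i>0$, Lagrange duality gives $-s_i=\inf_{t>0}(g_i^\sharp(t)+\gamma)/t$. Let $t_i\in(0,\infty]$ attain the infimum, and define $t_i$ symmetrically if $u_i<0$. Since $g_i^\sharp$ is convex and vanishes at $0$,
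\[
g_i^\sharp(tu_i)\le-tu_is_i-\gamma\,t|u_i|/t_i
\qquad\text{whenever }0\le t|u_i|\le t_i .
\]
Choose
\[
t:=\min\Big\{\frac{\sqrt\gamma}{\|u\|_K},\ \min_{u_i\ne0}\frac{t_i}{|u_i|}\Big\}.
\]
This is finite, since otherwise $\cD$ would be unbounded below. Then
\[
\cD(\alpha+tu)-\cD(\alpha)
\le\frac{t^2}2\|u\|_K^2-t\sqrt\gamma\|u\|_K-\gamma\max_{u_i\ne0}\frac{t|u_i|}{t_i}
\le-\frac\gamma2,
\]
where the first step follows from~\eqref{eq:step}, and the second step follows by considering which term attains the minimum defining $t$.

Start from $\alpha=0$ and $\gamma=B/(4nA)$. Take such steps until the test accepts, then halve $\gamma$ and repeat. Each phase begins with $\gap(\alpha)\le4nA\gamma$, so it has at most $8nA$ steps. After $\lceil\log_2(B/\varepsilon)\rceil$ phases the gap is at most $\varepsilon$. Updating $K\alpha$ and the intervals costs $O(nS)$ per step.
\end{proof}

We now construct interval tests. For $\nu=1/2$, the acceptance guarantee comes from the following dimension-free inequality.

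\begin{lemma}[Extension of H\"older data]
\label{lem:holder}
If $|f_i|\le1$ and $(f_i-f_j)^2\le2d_{ij}$ for all $i,j$, then for every $v\in\R^n$,
\[
(v^\top f)^2\le O(n\log n)\,v^\top M_{1/2}v .
\]
\end{lemma}

\begin{proof}
By merging equal points, we may assume that the points are distinct. For $t>0$, let $p_i$ be the density of $\mathcal N(x_i,I_d/t)$, and define
\[
(\Pi_t)_{ij}:=\int\frac{p_i(z)p_j(z)}{\sum_kp_k(z)}\,dz .
\]
This matrix is symmetric and stochastic. If $\iota$ is a uniform index and $Y_t\sim\mathcal N(x_\iota,I_d/t)$, then $v^\top\Pi_tv=n\E[\E[v_\iota\mid Y_t]^2]$. Decreasing $t$ amounts to adding independent noise. So Jensen's inequality shows that $\Pi_t\succeq0$ is nondecreasing in the semidefinite order. Moreover, $\Pi_t\to I_n$ as $t\to\infty$.

Apply the Cauchy--Schwarz inequality, with weights $t^{-1/2}$ and $t^{1/2}$, to the decomposition $I_n=\Pi_1+\int_1^\infty d\Pi_t$. After Fubini's theorem, this reads
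\begin{equation}\label{eq:cs}
(v^\top f)^2\le
\Big(\frac12\int_1^\infty t^{-3/2}\,v^\top\Pi_tv\,dt\Big)
\Big(\|f\|_2^2+\frac12\int_1^\infty t^{-1/2}f^\top(I_n-\Pi_t)f\,dt\Big).
\end{equation}

We begin with the first factor. Let $\log_+:=\max\{\log,0\}$, so that $\int_0^\infty\log_+(p/y)y^{s-1}dy=p^s/s^2$ when $\operatorname{Re}s>0$. Write $a:=1/4+\omega^2$. At every point $z$,
\[
\frac{(\sum_iv_ip_i)^2}{\sum_kp_k}
\le\int_0^\infty\Big(\sum_iv_i\log_+\frac{p_i}y\Big)^2dy
=\frac1{2\pi}\int_\R\Big|\sum_iv_ip_i^{1/2+\mathrm i\omega}\Big|^2\frac{d\omega}{a^2},
\]
where the first step follows from the case $s=1$ and the Cauchy--Schwarz inequality on $[0,\sum_kp_k]$, and the second step is Plancherel's identity for the Mellin transform. A Gaussian integral gives $\int p_i^{1/2+\mathrm i\omega}p_j^{1/2-\mathrm i\omega}dz=e^{-atd_{ij}^2/2}$. Integrating over $z$ and $t$, and substituting $\tau=1/(2at)\le2$, we obtain
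\[
\int_1^\infty t^{-3/2}\,v^\top\Pi_tv\,dt
\le\frac1{2\pi}\int_\R\frac{\sqrt{2a}}{a^2}\,d\omega\int_0^2v^\top E_\tau v\,\tau^{-1/2}d\tau
=O(v^\top M_{1/2}v).
\]

For the second factor, $\|f\|_2^2\le n$ and
\[
f^\top(I_n-\Pi_t)f=\frac12\sum_{i,j}(\Pi_t)_{ij}(f_i-f_j)^2\le\sum_{i\ne j}(\Pi_t)_{ij}d_{ij}.
\]
We split the integral of each term at $t=d_{ij}^{-2}$.

If $t\ge d_{ij}^{-2}$, then $t^{-1/2}d_{ij}\le d_{ij}^2$. We have $\sum_{i,j}(\Pi_t)_{ij}d_{ij}^2=2n\E\|x_\iota-\E[x_\iota\mid Y_t]\|_2^2$. By the identity of Guo, Shamai, and Verd\'u~\cite{gsv05}, the last expectation is twice the derivative in $t$ of the mutual information between $\iota$ and $Y_t$. That information is at most $\log n$, so this range contributes at most $4n\log n$.

If $t\le d_{ij}^{-2}$, let $N_{ij}$ be the number of indices $k$ with $d_{ik}\le d_{ij}$. Then
\[
(\Pi_t)_{ij}
\le\frac1{N_{ij}^2}\sum_{k:\,d_{ik}\le d_{ij}}\int\frac{p_ip_j}{p_k}\,dz
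=\frac1{N_{ij}^2}\sum_{k:\,d_{ik}\le d_{ij}}e^{t\langle x_i-x_k,\,x_j-x_k\rangle}
\le\frac{e^2}{N_{ij}},
\]
where the first step follows from the inequality between harmonic and arithmetic means, and the last step follows from $d_{jk}\le2d_{ij}$. This range contributes at most $2e^2/N_{ij}$ for the pair $(i,j)$. Ordering the indices $j$ by distance from $x_i$ gives $\sum_{j\ne i}1/N_{ij}\le\log n$. Hence the second factor in~\eqref{eq:cs} is $O(n\log n)$.
\end{proof}

\begin{lemma}[Upper bound in every dimension]
\label{lem:rough}
Let $K$ be $(\frac12,\kappa)$-regular with $U=0$. Given $K$ and $\kappa$, an $\varepsilon$-solution can be found in expected time $O(\kappa^2n^2\log^4n\log(B/\varepsilon))$. Every step changes at most two coordinates.
\end{lemma}

\begin{proof}
Add an index $0$ with $\phi_0:=0$ and $I_0:=\{0\}$. Give the complete graph on $\{0,\ldots,n\}$ the edge lengths $\|\phi_i-\phi_j\|$. The algorithm of Baswana and Sen~\cite{bs07} finds, in expected time $O(n^2\log n)$, a subgraph with $O(n\log n)$ edges whose shortest-path distance $\delta$ satisfies
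\[
\|\phi_i-\phi_j\|\le\delta(i,j)\le O(\log n)\|\phi_i-\phi_j\|.
\]
We compute this subgraph once.

Given intervals, one run of Dijkstra's algorithm finds all the numbers $f_i:=\min_j(s_j^++\delta(i,j))$, together with minimizing indices, in time $O(n\log n)$. If $f_i<s_i^-$ for some $i$, then $s_i^--s_j^+>\|\phi_i-\phi_j\|$ for the minimizing $j$. We return $u=e_i-e_j$, with $e_0:=0$.

Otherwise $f_i\in I_i$ for all $i$, and in particular $f_0=0$. Since $|f_i-f_j|\le\delta(i,j)$, $\|\phi_i\|^2\le\kappa$, and $\|\phi_i-\phi_j\|^2\le2\kappa d_{ij}$, Lemma~\ref{lem:holder} applies to $f$ divided by $O(\sqrt\kappa\log n)$. It gives $(v^\top f)^2\le O(\kappa^2n\log^3n)\|v\|_K^2$, so we may accept. Now apply Lemma~\ref{lem:descent} with $A=O(\kappa^2\log^3n)$, $S=2$, and $T=O(n\log n)$.
\end{proof}

For larger $\nu$, pairs no longer suffice; see Section~\ref{sec:pairs}. We first prove the extension principle needed in that case. Write $\nabla^2$ for the Laplacian.

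\begin{lemma}[Extension of smooth data]
\label{lem:bump}
Let $F$ be smooth with compact support in $\R^d$, let $0<r\le1$, and let $q:=\lceil\nu\rceil$. For every $v\in\R^n$,
\[
\Big(\sum_iv_iF(x_i)\Big)^2\le O(n)\,r^{-2\nu}\,\|(1-r^2\nabla^2/4)^qF\|_\infty^2\;v^\top M_\nu v .
\]
\end{lemma}

\begin{proof}
Let $V:=(1-r^2\nabla^2/4)^qF$, and let $\psi_i\in L^2(\R^d)$ be the square root of the density of $\mathcal N(x_i,\tau I_d)$. Then $\langle\psi_i,\psi_j\rangle^2=(E_\tau)_{ij}$. The operator $\sum_iv_i\psi_i\otimes\psi_i$ has rank at most $n$ and squared Hilbert--Schmidt norm $v^\top E_\tau v$. So its trace norm is at most $(n\,v^\top E_\tau v)^{1/2}$. Taking its trace against multiplication by $V$ gives
\begin{equation}\label{eq:trace}
\Big(\sum_iv_i\int V\psi_i^2\Big)^2\le n\|V\|_\infty^2\,v^\top E_\tau v .
\end{equation}
Now let $\tau$ have the Gamma distribution with shape $q$ and scale $s:=r^2/2$. Taking Fourier transforms shows that $F(x_i)=\E_\tau\int V\psi_i^2$. Since $q\ge\nu$ and $s\le1/2$, the density of $\tau$ is
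\[
\frac{s^{-\nu}\tau^{\nu-1}}{\Gamma(q)}\Big(\frac\tau s\Big)^{q-\nu}e^{-\tau/s}
\le O(r^{-2\nu})\,\tau^{\nu-1}e^{-\tau}.
\]
Average~\eqref{eq:trace} over $\tau$ and apply Jensen's inequality.
\end{proof}

For the remaining upper bounds, let $K$ be $(\nu,\kappa)$-regular, with known points $x_i$ and known $U$, and suppose that $d_{ij}\ge\Delta$ for $i\ne j$, where $0<\Delta\le1$. Set
\[
\cL:=\log(4d/\Delta),
\qquad
J:=2+\big\lfloor\sqrt{\cL/\log(2d\cL)}\big\rfloor,
\qquad
b:=e^{\cL/(J-1)},
\qquad
r_j:=b^{1-j}.
\]
The letter $W$ denotes any quantity of the form
\[
W=\exp\big(O(\sqrt{\cL\log(2d\cL)})\big).
\]
Both $b^{O(1)}$ and $(2d\cL)^{O(J)}$ have this form. If $d=n^{o(1)}$ and $\Delta\ge n^{-O(1)}$, then $W=n^{o(1)}$.

For $1\le j\le J$, the \emph{cubes of level $j$} are the sets $r_j(z+\frac k{d+1}\mathbf1+[0,1)^d)$ with $z\in\mathbb Z^d$ and $0\le k\le d$. A \emph{node of level $j$} is a sequence $Q=(C_1,\ldots,C_j)$ of cubes of levels $1,\ldots,j$ whose intersection contains a data point. Let $X_Q$ be the set of indices of these points. The nodes form a tree, whose root is the empty sequence. Each index lies in exactly $(d+1)^j$ nodes of level $j$. Since $r_J=\Delta/(4d)$, each leaf $\lambda$ contains a single index $i(\lambda)$.

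Let $m:=\lfloor\nu\rfloor$, and let $\Lambda\ge1$ be a parameter. For a node $Q$ of level $j$ whose last cube has center $c_Q$, define the monomial features
\[
a_Q(i):=\Lambda r_j^\nu\Big(\big((x_i-c_Q)/r_j\big)^\beta\Big)_{|\beta|\le m},
\qquad i\in X_Q .
\]
At the root, let $a_Q(i)$ be $\Lambda$ times the $i$th row of $U$. We pad all features to a common dimension $D=(2d)^{O(1)}$ with $D\ge2$, so that $\|a_Q(i)\|_2\le\Lambda\sqrt D$. An \emph{assignment} $p$ gives a vector $p_Q\in\R^D$ to each node. Its value at a leaf is
\[
z_\lambda(p):=\sum_{Q\text{ on the path from the root to }\lambda}\langle p_Q,a_Q(i(\lambda))\rangle .
\]

\begin{lemma}[Tree model]
\label{lem:tree}
For a suitable $\Lambda=\sqrt\kappa\,W$, the following hold.
\begin{enumerate}
\item[(i)] For every $h$ there is $p$ with $\max_Q\|p_Q\|_2\le\|h\|$ and $z_\lambda(p)=h_{i(\lambda)}$ for every leaf.
\item[(ii)] For every $p$ there is $h$ with $\|h\|^2\le\kappa^2Wn\max_Q\|p_Q\|_2^2$ such that each $h_i$ is a convex combination of the values $z_\lambda(p)$ with $i(\lambda)=i$.
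\end{enumerate}
Suppose that $d$ and $\kappa$ are fixed and $\Delta\ge n^{-O(1)}$, and take $m:=\lfloor\nu+d/2\rfloor$ instead. Then, for a suitable $\Lambda=n^{o(1)}$, the norm bounds in (i) and (ii) can be replaced by $\sum_Q\|p_Q\|_2^2\le\|h\|^2$ and $\|h\|^2\le n^{o(1)}\sum_Q\|p_Q\|_2^2$, respectively.
\end{lemma}

\begin{proof}
For (i), let $\|h\|\le1$. Regularity gives $h_i=F(x_i)+(Uw)_i$, where $\|w\|_2^2\le\kappa$ and $F$ has squared norm at most $\kappa$ in the Mat\'ern space. The Mat\'ern kernel is the characteristic function of $\xi:=\zeta/\sqrt{2\tau}$, where $\zeta\sim\mathcal N(0,I_d)$ and $\tau$ is an independent Gamma variable with shape $\nu$. Thus $F(x)=\E[\varphi(\xi)e^{\mathrm i\xi^\top x}]$ with $\E|\varphi(\xi)|^2\le\kappa$. Since $\Pr[\tau<t]=O(t^\nu)$ and $m+1>\nu$,
\[
\Pr[\|\xi\|_2>1/r]=O(d^\nu r^{2\nu}),
\qquad
\E[\|\xi\|_2^{2m+2}\mathbf1\{\|\xi\|_2\le1/r\}]=O(d^\nu r^{2\nu-2m-2}).
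\]
For a cube $C$ of side $r$, discard the frequencies above $1/r$. Let $P_C$ be the real part of the degree-$m$ Taylor polynomial of what remains, at the center of $C$. By the Cauchy--Schwarz inequality and the two estimates,
\begin{equation}\label{eq:taylor}
|F-P_C|\le\sqrt\kappa\,(2d)^{O(1)}r^\nu
\quad\text{on the concentric cube }3C .
\end{equation}
To the node $(C_1,\ldots,C_j)$ assign the polynomial $P_{C_j}-P_{C_{j-1}}$, with $P_{C_0}:=0$. At a leaf containing $i$, add the constant $F(x_i)-P_{C_J}(x_i)$. Assign $w/\Lambda$ to the root. The sum along each path telescopes to $h_i$.

Since $C_j\subseteq3C_{j-1}$ and $|F|\le\sqrt\kappa$, each polynomial of level $j$ is at most $\sqrt\kappa(2d)^{O(1)}b^\nu r_j^\nu$ in absolute value on $C_j$. A polynomial of degree $m$ bounded by $1$ on $[-\frac12,\frac12]^d$ has all coefficients $O(1)$, as one sees by restricting it to $m$ variables at a time. This proves (i).

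For (ii), we build a partition of unity. Let $\delta:=1/(2d+2)$. Choose a smooth $\chi:\R\to[0,1]$, supported inside $(0,1)$ and equal to $1$ on $[\delta,1-\delta]$, with $k$th derivative $O_k(d^k)$. For a cube $C$, let $\chi_C$ be the product of $d$ copies of $\chi$, rescaled to $C$. Fix a level $j$ and a point $x$. Each coordinate of $x$ is closer than $\delta r_j$ to a grid hyperplane for at most one of the $d+1$ shifts. Hence $\chi_C(x)=1$ for some cube $C$ of level $j$. Define
\[
\theta_C:=\frac{\chi_C}{\sum_{C'\text{ of level }j}\chi_{C'}},
\qquad
\theta_{(C_1,\ldots,C_j)}:=\theta_{C_1}\cdots\theta_{C_j}.
\]
For a node $Q$ of level $j$, partial derivatives of $\theta_Q$ of any fixed order $k$ are at most $(2dJ)^{O(1)}r_j^{-k}$.

At a data point, $\theta_Q(x_i)$ is the sum of $\theta_\lambda(x_i)$ over the leaves below $Q$, and $\theta_\lambda(x_i)=0$ unless $i(\lambda)=i$. Therefore $f_i:=\sum_\lambda\theta_\lambda(x_i)z_\lambda(p)$ is a convex combination of the required kind, and
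\[
f_i=\Lambda(Up_{\mathrm{root}})_i+\sum_{j=1}^JF_j(x_i),
\qquad
F_j:=\sum_{Q\text{ of level }j}\theta_QP_Q,
\]
where $P_Q$ is the polynomial encoded by $p_Q$. At most $(d+1)^J$ terms of $F_j$ overlap at any point. So $|\partial^\beta F_j|\le\Lambda Wr_j^{\nu-|\beta|}\max_Q\|p_Q\|_2$ for $|\beta|\le2\lceil\nu\rceil$. Apply Lemma~\ref{lem:bump} to each $F_j$ with $r=r_j$, and use $M_\nu+UU^\top\preceq\kappa K$. This gives $(v^\top f)^2\le\kappa^2Wn\max_Q\|p_Q\|_2^2\,\|v\|_K^2$, which proves (ii).

For fixed $d$, the Mat\'ern space is the Sobolev space $H^s(\R^d)$ with $s=\nu+d/2$. The Bramble--Hilbert lemma, which holds for fractional orders~\cite{ds80}, and the Sobolev embedding give polynomials $P_C$ of degree at most $m$ with $\sup_{3C}|F-P_C|=O(r^\nu)|F|_{H^s(3C)}$. We use these in place of~\eqref{eq:taylor}. Over one level, the squared seminorms sum to $O(\|F\|_{H^s}^2)$. Over level $1$, so do the numbers $\sup_{3C}F^2$. Each cube is the last or next-to-last cube of at most $2^{O(J)}b^d=n^{o(1)}$ nodes. This gives the new bound in (i).

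For the new bound in (ii), the overlap estimate gives $\|\partial^\beta F_j\|_{L^2}^2\le n^{o(1)}r_j^{2s-2|\beta|}\sum_Q\|p_Q\|_2^2$ for $|\beta|\le\lceil s\rceil$. Since $(1+\|\xi\|_2^2)^s\le r_j^{-2s}(1+r_j^2\|\xi\|_2^2)^{\lceil s\rceil}$, it follows that $\|F_j\|_{H^s}^2\le n^{o(1)}\sum_Q\|p_Q\|_2^2$.
\end{proof}

We optimize over the tree one node at a time. The next lemma is the usual certificate form of the ellipsoid method~\cite{nor10}.

\begin{lemma}[Cutting planes]
\label{lem:cut}
Suppose that an oracle assigns to each point $y$ of the unit ball of $\R^D$ an affine function $\Psi_y$ with gradient of norm at most $L_0$. With $N=O(D^2\log(2+L_0/\eta))$ queries and $N^{O(1)}$ operations, one can find a queried point $\hat y$ and a convex combination $\bar\Psi$ of the returned functions such that
\[
\Psi_{\hat y}(\hat y)\le\min_{\|y\|_2\le1}\bar\Psi(y)+\eta .
\]
\end{lemma}

\begin{proof}
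Run the ellipsoid method from the unit ball. If the center $y$ lies outside the ball, cut with a separating hyperplane. Otherwise query $y$ and keep the half on which $\Psi_y\le\Psi_y(y)$. If $\Psi_y$ is constant, we are done. Let $\theta:=\min\{1/2,\eta/(4L_0)\}$. After $N$ steps the volume is less than $\theta^D$ times that of the ball.

Fix $y^*$ in the ball. Some point $(1-\theta)y^*+\theta y'$ with $\|y'\|_2\le1$ was discarded, necessarily at a query $y$. Hence $\Psi_y(y)\le\Psi_y(y^*)+\eta/2$. So the query $\hat y$ with the least value satisfies $\Psi_{\hat y}(\hat y)\le\min_{y^*}\max_y\Psi_y(y^*)+\eta/2$. By the minimax theorem, the maximum can be replaced by a convex combination.

To find the weights, drop every function whose value at $0$ is more than $2L_0$ below the largest one, since it is dominated on the ball. What remains is an explicit concave maximization over a simplex of dimension less than $N$, with objective range $O(L_0)$. The ellipsoid method solves it to accuracy $\eta/2$ in $N^{O(1)}$ operations.
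\end{proof}

\begin{lemma}[Upper bound for every smoothness]
\label{lem:smooth}
An $\varepsilon$-solution can be found deterministically in time $\kappa^2Wn^2\log(B/\varepsilon)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:descent}, it suffices to give an interval test with $A=\kappa^2W$, $S=W$, and $T=nW$.

For each leaf containing $i$, introduce the constraint functions $c(z)=s_i^--z$ and $c(z)=z-s_i^+$, omitting those with an infinite endpoint. Write $i(c):=i$. Ignore subtrees with no constraints, and accept if there are no constraints at all.

Consider a node $Q$, offsets $o\in\R^{X_Q}$, and an assignment $p$ on the subtree of $Q$ with all $\|p_{Q'}\|_2\le1$. For a constraint $c$ below $Q$, let $c(o,p)$ be its value at $o_{i(c)}$ plus the sum of $\langle p_{Q'},a_{Q'}(i(c))\rangle$ along the path from $Q$ to its leaf. For a probability vector $\pi$ on these constraints, define
\[
\Val_Q(o,p):=\max_cc(o,p),
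\qquad
\Low_Q(o,\pi):=\min_p\sum_c\pi_c\,c(o,p).
\]
The function $\Low_Q$ is explicit, and it is affine in $o$ with gradient of $\ell_1$ norm at most $1$.

Let $\eta:=\Lambda r_J^\nu/(J+1)$. We describe a procedure that, given $o$ and a node $Q$ of height $k$, returns $p$ and $\pi$ with
\begin{equation}\label{eq:recursion}
\Val_Q(o,p)\le\Low_Q(o,\pi)+(k+1)\eta .
\end{equation}
Regard the constraints of a leaf as its children, of height $-1$. For them~\eqref{eq:recursion} is trivial.

At a node $Q$, apply Lemma~\ref{lem:cut} with the following oracle. On query $y$, set $p_Q=y$ and call every child with the offsets $o^y_i:=o_i+\langle y,a_Q(i)\rangle$. Select the child $Q'$, with returned vector $\pi^y$, whose lower value is largest. Return the affine function $\Psi_y(y'):=\Low_{Q'}(o^{y'},\pi^y)$. By induction, the assignment assembled in this query has $\Val_Q\le\Psi_y(y)+k\eta$.

Let $p$ be the assignment from the query $\hat y$, and let $\pi$ be the combination of the vectors $\pi^y$ with the weights of $\bar\Psi$. The minimum of an average is at least the average of the minima, so $\Low_Q(o,\pi)\ge\min_{\|y\|_2\le1}\bar\Psi(y)$. This proves~\eqref{eq:recursion}.

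Here $L_0=\Lambda\sqrt D$, so $N=O(D^2\cL)$. Each node is called at most $N^J$ times, and $\sum_Q|X_Q|\le nW$. The running time is therefore $nW$. The final vector $\pi$ has at most $N^{J+1}=W$ nonzero entries.

Run the procedure at the root with $o=0$. Suppose first that the lower value is at most $0$. Then each $z_\lambda(p)$ lies within $\Lambda r_J^\nu$ of $I_{i(\lambda)}$. Changing the constant coefficient of each leaf by at most $1$ moves it into the interval. Lemma~\ref{lem:tree}(ii) gives $h$ with $h_i\in I_i$ and $\|h\|^2\le\kappa^2Wn$, so we accept.

Suppose next that the lower value is $\mu>0$. Let $u$ be minus the gradient of the affine function $\Xi(s):=\sum_c\pi_c\,c(s_{i(c)})$ on $\R^n$. It has at most $W$ nonzero entries. If $s\in\prod_iI_i$, then $\Xi(s)\le0$. If $\|h\|\le1$, then $\Xi(h_1,\ldots,h_n)\ge\mu$ by Lemma~\ref{lem:tree}(i). Subtracting gives $u^\top s\ge\mu+\sum_iu_ih_i$. Maximizing over $h$ yields $u^\top s\ge\mu+\|u\|_K$, so we return $u$.
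\end{proof}

\begin{lemma}[Upper bound in fixed dimension]
\label{lem:fixed}
Suppose that $d$ and $\kappa$ are fixed, and that $\Delta$ and $\varepsilon/B$ are at least $n^{-O(1)}$. Then an $\varepsilon$-solution can be found with $n^{o(1)}$ multiplications by $K$ and $n^{1+o(1)}$ further operations.
\end{lemma}

\begin{proof}
Use the fixed-dimension form of Lemma~\ref{lem:tree}, and let $A=n^{o(1)}$, $A\ge1$, be the factor in its part (ii). Each index lies in $R:=(d+1)^J$ leaves. Put $\varrho:=10\sqrt{RB}$. Given $\alpha$ with $\gap(\alpha)\le B$, one multiplication by $K$ determines the functions $g_i$ in~\eqref{eq:gap}. Consider
\[
V:=\min_p\Val(p),
\qquad
\Val(p):=\sum_\lambda g_{i(\lambda)}(z_\lambda(p))+\frac12\sum_Q\|p_Q\|_2^2,
\]
where $\|p_Q\|_2\le\varrho$ at internal nodes and the leaves are unconstrained. Lemma~\ref{lem:tree}(ii), convexity, and $g_i\ge0$ give $\gap(\alpha)\le AV$.

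For multipliers $u=(u_\lambda)$, let $\Low(u)$ be the same minimum with each $g_{i(\lambda)}(z)$ replaced by its affine minorant $-g_{i(\lambda)}^\sharp(u_\lambda)-u_\lambda z$. We show below how to find $u$ with $\Low(u)\ge V-\varepsilon/(2A)$. If $\Low(u)\le0$, then $\gap(\alpha)\le\varepsilon$ and we stop.

Otherwise, put $\bar u_i:=\sum_{i(\lambda)=i}u_\lambda$ and $Z:=-\sum_\lambda g_{i(\lambda)}^\sharp(u_\lambda)$. Lemma~\ref{lem:tree}(i) gives
\begin{equation}\label{eq:low}
\Low(u)\le Z-\sum_i\bar u_ih_i+\frac12\|h\|^2
\qquad\text{whenever }\|h\|\le\varrho .
\end{equation}
Evaluating the minorants at the minimizer $h^\circ$ in~\eqref{eq:gap} gives $Z\le\sqrt{2B}\|\bar u\|_K+RB$. If $\|\bar u\|_K>\varrho$, then~\eqref{eq:low} would give $\Low(u)\le Z-\varrho\|\bar u\|_K/2<0$. So we may take $h=\sum_i\bar u_i\phi_i$ in~\eqref{eq:low}. It follows that
\[
\cD(\alpha+\bar u/R)-\cD(\alpha)
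\le\frac1R\Big(\frac12\|\bar u\|_K^2-Z\Big)
\le-\frac{\Low(u)}R,
\]
where the first step follows from~\eqref{eq:step} and the convexity of $g_i^\sharp$. While the gap exceeds $\varepsilon$, this update multiplies it by at most $1-1/(2AR)$. Starting from $\alpha=0$, we need $n^{o(1)}$ rounds.

It remains to find $u$. Define $\Val_Q(o,p)$ and $\Low_Q(o,u)$ by restricting the two sums to the subtree of $Q$ and adding offsets, as in Lemma~\ref{lem:smooth}. Then $\Low_Q$ is affine in $o$ and concave in $u$.

At a leaf with feature $a$, one proximal step finds $u_\lambda$ with $-u_\lambda\in\partial g_i(o_i+u_\lambda\|a\|_2^2)$. With $p_\lambda=u_\lambda a$, the two values agree. Comparing with the choice of $p_\lambda$ that produces the value $h_i^\circ$ shows that $|u_\lambda|\le n^{O(1)}\sqrt B$. Here we used $\|a\|_2\ge r_J^\nu$ and $|o_i|+|h_i^\circ|\le n^{O(1)}\sqrt B$.

At an internal node, apply Lemma~\ref{lem:cut} on the ball of radius $\varrho$. On query $y$, call all children, collect their multipliers in $u^y$, and return
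\[
\Psi_y(y'):=\langle y,y'\rangle-\frac12\|y\|_2^2+\sum_{Q'\text{ child of }Q}\Low_{Q'}(o^{y'},u^y).
\]
Output the assignment from the query $\hat y$ and the combination $u$ of the vectors $u^y$ with the weights of $\bar\Psi$. Concavity and $\langle y,y'\rangle-\frac12\|y\|_2^2\le\frac12\|y'\|_2^2$ give $\Low_Q(o,u)\ge\min\bar\Psi$. By induction, $\Val_Q-\Low_Q$ is at most $\eta$ times the number of internal nodes in the subtree. So some $\eta=n^{-O(1)}B$ suffices. Then $N=O(\log n)$, and a round takes time $nWN^{O(J)}=n^{1+o(1)}$.
\end{proof}

The products in Lemma~\ref{lem:fixed} may be approximate. Applying Lemma~\ref{lem:tree}(ii) to constants at the leaves shows that an error vector $e$ is the prediction vector of some $h$ with $\|h\|\le n^{O(1)}\|e\|_2$. An error of size $n^{-C}\sqrt B$ in $K\alpha$ therefore changes the inequalities above by at most $n^{O(1)-C}B$. Hence the total time is $n^{1+o(1)}$ for any such kernel that admits a fast multipole method~\cite{gr87}.

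The lower bound adapts the rescaling argument of~\cite{acss20} to inverse polynomial accuracy.

\begin{lemma}[Conditional lower bound]
\label{lem:lower}
Assume SETH. For every $\delta>0$ there is $C$ such that no word-RAM algorithm approximates $\min\cP$ to within $n^{-C}$ in time $O(n^{2-\delta})$ for $K=H$ and $\ell_i(s)=\max\{0,1-y_is\}/n$ with $y_i\in\{-1,1\}$. This holds even if $d\le C\log n$ and $\Delta_\pm\ge1/(C\log n)$.
\end{lemma}

\begin{proof}
Under SETH, there is $c$ for which the following problem has no $O(n^{2-\delta/2})$-time algorithm~\cite{wil05}: given sets $\mathcal A,\mathcal B\subseteq\{0,1\}^D$ of total size $n$, with $D=\lceil c\log n\rceil$, decide whether $a^\top b=0$ for some $a\in\mathcal A$ and $b\in\mathcal B$.

Let $\eta_0:=1/(8e)$. For $0<\eta\le\eta_0$, use the unit vectors
\[
x_a:=\big(\sqrt{\eta/D}\,a,\ \sqrt{1-\eta|a|/D},\ 0\big),
\qquad
x_b:=\big(\sqrt{\eta/D}\,b,\ 0,\ \sqrt{1-\eta|b|/D}\big),
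\]
where $|a|$ is the number of ones in $a$. They satisfy $\Delta_\pm\ge\sqrt{\eta/D}$. We have $\ell_i(s)\ge(1-y_is)/n$, with equality for $|s|\le1$. The minimizer for these linear losses is $h=\frac1n\sum_iy_i\phi_i$, and it satisfies $|h_i|\le1/2$. Hence
\[
\min\cP=1-\frac{y^\top Hy}{2n^2}.
\]
Write $H_{ij}=\sum_kc_k(x_i^\top x_j)^k$. Compare the constant labeling with the labeling that is $1$ on $\mathcal A$ and $-1$ on $\mathcal B$. Two calls with accuracy $\varepsilon$ then give
\[
\sum_kc_k\eta^k\mu_k,
\qquad
\mu_k:=\sum_{a\in\mathcal A,\,b\in\mathcal B}(a^\top b/D)^k\le n^2,
\]
with error $O(n^2\varepsilon)$.

Do this for $\eta=\eta_0j/p$, $1\le j\le p$, and interpolate by a polynomial of degree less than $p$ in $\eta/\eta_0$. The absolute values of all coefficients of all Lagrange basis polynomials sum to at most
\[
\sum_{j=1}^p\frac{(2p)^{p-1}}{(j-1)!(p-j)!}\le(4e)^p .
\]
The terms with $k\ge p$ contribute at most $n^2\eta_0^p$ to each value. So for $k<p$ we obtain $c_k\eta_0^k\mu_k$ with error $O(n^2(2^{-p}+(4e)^p\varepsilon))$.

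The even polynomial $\prod_{j=1}^D(1-D^2s^2/j^2)$ equals $1$ at $s=0$ and vanishes at $s=1/D,\ldots,1$. The absolute values of its coefficients sum to at most $\binom{2D}D^2\le16^D$. It expresses the number of orthogonal pairs through $|\mathcal A||\mathcal B|$ and $\mu_2,\mu_4,\ldots,\mu_{2D}$. Since $c_{2k}=\Omega(k^{-3/2})$, suitable $p=O(\log n)$ and $\varepsilon=n^{-O(1)}$ determine this integer exactly. Rounding the inputs to $O(\log n)$ bits changes each optimal value by less than $\varepsilon$. Thus $O(\log n)$ calls would solve the problem in time $O(n^{2-\delta/2})$.
\end{proof}

\section{Pairs versus Larger Working Sets}
\label{sec:pairs}

Lemma~\ref{lem:rough} updates two coordinates at a time and needs no assumption on the dimension. Two examples show that its test cannot cover the other kernels of Theorem~\ref{thm:main}.

Let $\nu>1$, and take the three points $0,\Delta,2\Delta$ on a line. Every $2\times2$ principal submatrix of $M_\nu$ has smallest eigenvalue $\Omega(\Delta^2)$. So for a small constant $c>0$ and the intervals $\{0\},\{c\Delta\},\{0\}$, no vector with two nonzero entries can be returned. The feature map is differentiable, so $v=(1,-2,1)^\top$ has $\|v\|_{M_\nu}=o(\Delta)$. Every interpolant therefore has norm at least $2c\Delta/\|v\|_{M_\nu}\to\infty$. Hence no test of sparsity $2$ has quality independent of $\Delta$.

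The same failure occurs for $H$ without a bias. For the regular hexagon considered in~\cite{son26}, there is a sign vector $z$ with $Hz=0$, while all $2\times2$ principal submatrices are positive definite. For small $c$, the intervals $\{cz_i\}$ admit no interpolant and no obstruction supported on a pair. By continuity, the required quality is also unbounded on small perturbations of the hexagon, which may have $\Delta_\pm>0$.

Removing the bias assumption from Theorem~\ref{thm:main}(a), by any method, would have a strong consequence. Let $G$ be any positive definite matrix with unit diagonal, realized as the Gram matrix of $x_1,\ldots,x_n\in\R^n$. The matrix $H$ on the $2n$ points $\pm x_i$ can be computed from $G$ in time $O(n^2)$. Impose the values $y_i$ at $x_i$ and $-y_i$ at $-x_i$. The odd part of the kernel is $x^\top x'/4$, so the minimizer of~\eqref{eq:primal} is the linear interpolant. If $(\alpha,\alpha')$ is an $\varepsilon$-solution, then
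\[
\Big\|\frac{\alpha-\alpha'}4-G^{-1}y\Big\|_G^2\le\frac\varepsilon2 .
\]
Such an extension would thus solve all polynomially conditioned positive definite systems in time $\widetilde O(n^2)$. Part (b) avoids this obstacle because the linear part has rank $d=n^{o(1)}$ and is handled at the root of the tree.

Finally, the constants in part (b) depend on $\nu$. Our argument does not cover infinitely smooth kernels such as the Gaussian kernel, and we leave that case open.

\end{document}
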